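# Trials of $M$ Correlated Medical Interventions Can Need $M^{1-\varepsilon}$ Interim Analyses to Capture the Value of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a value-based clinical trial must examine its data. In the model we study, $M$ arms have jointly normal unknown means, outcomes are normal with known variances, and the objective is undiscounted population benefit less sampling costs. We prove that, for some priors, almost fully sequential monitoring is necessary. For any fixed $\delta,\varepsilon\in(0,1)$ and all large $M$, there is an instance in which a fully sequential trial of $\Theta(M)$ patients earns at least a fraction $1-\delta$ of the expected value of perfect information, net of costs, while no design with $M^{1-\varepsilon}$ stages earns more than a fraction $\delta$. The instance has equal sampling costs, equal sampling variances, prior variances no larger than the sampling variance, and an adopting population of at most $M^3$. In this class of instances the exponent is best possible, because $O(M\log M)$ stages come within any fixed factor above one of the optimal total cost. By contrast, $O(\log^2 M)$ stages suffice if a factor $O(\log^2M)$ is tolerated. When recruitment cannot pause, an outcome delay of $M^{\varepsilon}$ patients can likewise remove almost all of a trial's value. The lower bounds use priors constructed for the purpose.

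**Keywords:** Bayesian • clinical trials • group sequential design • delayed observations • ranking and selection • adaptivity gap

## 1. Introduction

Regulators recognize both the efficiency of adaptive trials and the logistical burden of acting on accumulating data (FDA 2019). Each interim analysis requires that outcomes be collected, checked, and turned into new allocations. A sponsor therefore needs to know how many analyses are worth paying for.

*Value-based trial design* gives this question a precise form. It compares the cost of enrolling patients with the monetary value of a better adoption decision (Chick et al. 2017, 2026). Chick, Gans, and Yapar (2021), hereafter CGY, formulate the problem for many arms with the correlated normal beliefs of Frazier et al. (2009). Their base model observes each outcome before assigning the next patient. They propose pricing that ability as the difference in optimal value between fully adaptive and restricted designs, and they suggest batch allocations as a heuristic when outcomes are delayed. They do not determine how much batching or delay can lose.

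Experience with *group sequential trials* suggests that the loss is small. With two arms, a handful of analyses recovers most of the savings from continuous monitoring (Pocock 1982, Eales and Jennison 1992), and good designs for delayed responses are available (Hampson and Jennison 2013, Chick et al. 2017). For Bayesian bandits with independent arms, Guha and Munagala (2013) give constant-factor approximations, including for models with delayed feedback.

Work on *batched experimentation* points the same way. Logarithmically many rounds, or fewer, achieve near-optimal rates for bandits (Perchet et al. 2016), selection (Agarwal et al. 2017), and selection with linear structure (Fiez et al. 2019). Che and Namkoong (2023) compute Bayesian designs with few batches. The closest comparisons with an optimal sequential policy concern stochastic covering (Agarwal et al. 2019, Ghuge et al. 2021). There the loss from using $K$ rounds behaves roughly as the $K$th root of the problem size, so the lower bounds vanish once $K$ is logarithmic.

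This paper shows that correlated arms can behave very differently. Almost the entire value of a trial can depend on its having a nearly linear number of stages. The bound applies to every staged design, with data-dependent batch sizes, randomization, and unlimited computation. We know of no earlier superlogarithmic lower bound on the number of stages needed for constant-factor Bayes optimality in ranking and selection.

The proof adapts several established ideas. Its scheduling lemma is a hypergraph analogue of depth-robust graphs (Erdős et al. 1975, Valiant 1977, Schnitger 1983), which Mahmoody et al. (2013) use to force sequential computation. Our version must withstand designs that visit each node several times. It samples at random scales, as in monotonicity testing (Ergün et al. 2000). The statistical part combines pointer chasing (Nisan and Wigderson 1993) with the difficulty of detecting weak signals that have random signs (Ingster and Suslina 2003).

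### 1.1. Overview

Section 2 presents the model. Section 3 states the lower bound and two upper bounds that delimit it. Section 4 constructs the hard prior. Section 5 treats delayed outcomes and the price of adaptivity, and Section 6 concludes. The appendix contains the proofs.

## 2. Model for Staged Trials with Multiple Correlated Arms

We use the undiscounted model of CGY and keep track of when data are examined. We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

### 2.1. Outcomes and Bayesian Prior

The unknown mean rewards of the $M$ arms are $\boldsymbol\theta\sim\mathcal N(\boldsymbol\mu^0,\boldsymbol\Sigma^0)$, with $\boldsymbol\Sigma^0$ positive definite. A patient assigned to arm $i$ costs $c_i>0$ and has an outcome distributed as $\mathcal N(\theta_i,\lambda_i)$, where $\lambda_i>0$ is known. Outcomes are independent given $\boldsymbol\theta$. Adopting arm $i$ for a population of size $P$ yields $P\theta_i-I_i$. Let $c_{\min}=\min_i c_i$.

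Call an instance *standard* if $P\le M^3$ and, for every arm,
$$c_i=1,\qquad \lambda_i=1,\qquad I_i=0,\qquad \Sigma^0_{i,i}\le1 .$$

### 2.2. Decisions and Timeline: Stages, Stopping, and Selection

At each analysis, a policy $\pi$ either stops and selects an arm $\mathcal D$, or assigns a finite, nonempty batch of patients to arms. The outcomes of a batch are observed together, before the next analysis. Decisions may depend on all earlier outcomes and on independent randomization.

Let $S$ be the number of batches, or *stages*, and $T$ the number of patients. A fully sequential policy uses batches of size one.

### 2.3. The Value of a Trial

The expected value of perfect information is
$$W=\mathbb E\max_i(P\theta_i-I_i)-\max_i(P\mu_i^0-I_i).$$
The expected opportunity cost of a policy is
$$\mathrm{OC}(\pi)=\mathbb E\big[\max_i(P\theta_i-I_i)-(P\theta_{\mathcal D}-I_{\mathcal D})\big].$$
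Its expected total cost $\mathrm{TC}(\pi)$ is $\mathrm{OC}(\pi)$ plus its expected sampling cost. Its net gain over deciding without a trial is
$$\mathrm{EVI}(\pi)=W-\mathrm{TC}(\pi).$$
Let $\mathrm{TC}^*$ be the minimum total cost. A fully sequential policy attains it (CGY, Proposition 1).

## 3. How Many Stages Does a Trial Need?

**Theorem 1.** *Fix $\delta,\varepsilon\in(0,1)$. For every sufficiently large $M$ there is a standard instance with $M$ arms and $W=\Theta(M)$ that has the following properties.*

(i) *Some fully sequential policy has $\mathbb E[T]=\Theta(M)$ and $\mathrm{EVI}\ge(1-\delta)W$.*

(ii) *Every policy with $\mathbb E[S]\le M^{1-\varepsilon}$ and $\mathbb E[T]\le W/\delta$ has $\mathrm{OC}\ge(1-\delta)W$.*

*In particular, every policy with $\mathbb E[S]\le M^{1-\varepsilon}$ has $\mathrm{EVI}\le\delta W$. The implied constants depend only on $\delta$ and $\varepsilon$.*

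The last claim follows because a policy with $\mathbb E[T]>W$ has negative EVI. Thus $M^{1-\varepsilon}$ stages guarantee neither a constant fraction of the optimal value nor a constant multiple of the optimal total cost.

A simple argument shows that the exponent cannot be increased.

**Proposition 1.** *For every instance and every $\delta>0$, there is a policy with $\mathrm{TC}\le(1+\delta)\mathrm{TC}^*$ and*
$$\mathbb E[S]\le M\left(2+\frac{\log(1+\mathrm{TC}^*/c_{\min})}{\log(1+\delta)}\right).$$

For standard instances $\mathrm{TC}^*\le W\le M^4$, so this bound is $O(M\log M)$. Together the two results determine the exponent.

**Corollary 1.** *Fix $C>1$. In the worst case over standard instances, the expected number of stages needed to achieve $\mathrm{TC}\le C\cdot\mathrm{TC}^*$ is $M^{1+o(1)}$.*

The answer changes sharply when $C$ may grow slowly with $M$. Define
$$\kappa=\max_i\frac{\Sigma^0_{i,i}}{\lambda_i},\qquad \sigma=P\max_{i,j}\sqrt{\operatorname{Var}(\theta_i-\theta_j)},\qquad L=\max\Big\{1,\log\frac{M\sigma}{c_{\min}}\Big\}.$$

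**Proposition 2.** *For every instance there is a policy with at most $\lceil26L^2\rceil$ stages and*
$$\mathrm{TC}\le29(1+\kappa)L^2\max\{\mathrm{TC}^*,c_{\min}\}.$$

If $\mathrm{TC}^*<c_{\min}$, stopping at once is optimal. Hence, for standard instances, $O(\log^2M)$ stages achieve a factor $O(\log^2M)$, whereas any constant factor can require nearly $M$ stages.

## 4. A Prior That Requires Sequential Sampling

The instance has a control arm that is very likely best and many *challengers*, each with a small chance of beating it. There are too many challengers to test individually, so they must be screened in groups through correlated *probe* arms.

Screening one group takes $m$ steps. The outcomes of each step indicate which probe to use next, but give almost no evidence that a superior challenger exists until the last step. Each probe patient can advance many groups at once, and screening is profitable only when patients are shared in this way. We arrange the groups so that such sharing forces a long schedule.

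### 4.1. Chains That Cannot Be Scheduled in Parallel

A *chain* is a sequence $v_1<\dots<v_m$ of nodes in $[N]$. Suppose each node $v$ has a set $A_v$ of integers, called its *marks*. The chain is *served* if there are marks $t_r\in A_{v_r}$ with $t_1<\dots<t_{m-1}$.

The marks $A_v=\{v\}$ serve every chain, using $N$ distinct times. The next lemma shows that a constant number of extra marks per node cannot make up for having fewer times.

**Lemma 1.** *For all $\gamma\ge1$ and $\eta,\varepsilon\in(0,1)$ there are integers $m,B,Q\ge2$ with the following property. For every sufficiently large power $N$ of $Q$, there is a list of $n\ge N$ chains of length $m$, with each node in fewer than $B$ chains, such that at most $\eta n$ chains are served whenever*
$$A_v\subseteq\{1,\dots,\lfloor N^{1-\varepsilon}\rfloor\}\ \text{ for all }v,\qquad \sum_v|A_v|\le\gamma N .$$

### 4.2. Arms and Their Prior Distribution

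**Constants.** Put $\eta=\delta/5$ and $\gamma=144/\eta^3$. Take the chains of Lemma 1 with parameters $\gamma,\eta,\varepsilon/2$. For a multiple $d$ of 144, let
$$\alpha=d^{-1/3},\qquad \vartheta=\frac{\alpha d}{6\sqrt B},\qquad \beta=\frac{\vartheta^2}{2d}=\frac{d^{1/3}}{72B},\qquad k=\Big\lceil \frac{Bd}{\eta^4}\Big\rceil,\qquad d_0=\frac d{144}.$$
Fix $d$ so large that
$$me^{-\beta}\le\eta,\qquad \frac1k+(m^2+m)\alpha^2\sqrt k+mk^2e^{-\beta/4}\le\eta. \tag{1}$$
This is possible because $\alpha^2\sqrt k=O(d^{-1/6})$. From here on only $N$ grows, and we set $z=2\sqrt{\log N}$.

**Latent variables.** An *address in layer* $r\in[m]$ is a word $x=(y_1,\dots,y_{r-1})$ whose letters lie in $\{-1,1\}^d$. For every chain $U$, address $x$, and $i\in[d]$, take an independent standard normal variable $g_{U,x,i}$.

**Probe arms.** A probe at node $v$ specifies an index $i\in[d]$ and an address $x_U$ for each chain $U$ containing $v$. If $v$ is the $r$th node of $U$, then $x_U$ must lie in layer $r$. There is one arm for each such specification, with mean
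$$\theta=-2z+B^{-1/2}\sum_{U\ni v}g_{U,x_U,i}. \tag{2}$$
We say that a patient on this arm *reads* the address $x_U$ of $U$.

**Signals.** A *key* $a$ assigns a vector $a_x\in\{-1,1\}^d$ to each address in layers $1,\dots,m-1$. The empty address is *live*. An address $(x,y)$ is live if $x$ is live and $\langle y,a_x\rangle\ge\vartheta$. The signal of the key is
$$f^a_{x,i}=\begin{cases}\alpha\,a_{x,i}&\text{if $x$ is live and lies in a layer }r<m,\\ z^{1/3}&\text{if $x$ is live and lies in layer }m,\\ 0&\text{otherwise.}\end{cases}$$
The number of addresses is constant, so $\|f^a\|^2=O(z^{2/3})$.

**Challengers and control.** There is a challenger $\omega=(U,a,\rho)$ for each chain $U$, key $a$, and copy $\rho\in[k^2]$. Let $g_U$ be the vector of latent variables of $U$, and let the $Z_\omega$ be further independent standard normal variables. Set
$$\theta_\omega=\xi_\omega-z,\qquad \xi_\omega=\frac{\langle f^a,g_U\rangle}{z}+\sqrt{1-\frac{\|f^a\|^2}{z^2}}\;Z_\omega . \tag{3}$$
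Each *score* $\xi_\omega$ is standard normal. The control arm has mean zero.

**Population.** Put $W_0=Nd/\eta$. Let $P$ be the smallest integer with $P\sum_\omega\mathbb E\theta_\omega^+\ge W_0$. Write $w=P\,\mathbb E\theta_\omega^+$, which does not depend on $\omega$. Set $c_i=\lambda_i=1$ and $I_i=0$ for all arms.

The instance has $\Theta(N)$ arms. Its covariance matrix is singular, which the proof of Theorem 1 corrects with a small perturbation.

### 4.3. Properties of the Instance

Let $\mathbb P$ be the joint law of the means and the trial. Let $\mathbb Q_\omega$ be that law reweighted by $\theta_\omega^+/\mathbb E\theta_\omega^+$. For every event $E$,
$$P\,\mathbb E[\theta_\omega^+\mathbf 1_E]=w\,\mathbb Q_\omega(E). \tag{4}$$
Under $\mathbb Q_\omega$, challenger $\omega$ beats the control and its signal appears in the latent variables.

**Lemma 2.** *The following hold as $N\to\infty$, uniformly in $\omega=(U,a,\rho)$.*

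(i) *Under $\mathbb P$, the latent variables and scores of $U$ are within $o(1)$ in total variation of independent standard normal variables.*

(ii) *Under $\mathbb Q_\omega$, the same holds for $g_U-f^a$ together with the scores of $U$ other than $\xi_\omega$. The variables of other chains are unaffected, and $z\theta_\omega$ converges in law to a positive random variable.*

(iii) *Under $\mathbb Q_\omega$, the probability that another challenger has a positive mean is $o(1)$. Moreover, $P=\Theta(N^2\log N)$ and $W=(1+o(1))W_0$.*

A sequential trial can visit the nodes in order and use the signs of the outcomes at each node as the next letter of each address.

**Lemma 3.** *There is a fully sequential policy with bounded $T$ for which $\mathbb E[T]=(\eta+o(1))W_0$ and $\mathrm{OC}\le(\eta+o(1))W_0$.*

Now consider any policy. Let the marks of node $v$ be the stages in which the $d_0$th, $2d_0$th, $\dots$ patients are assigned to probes at $v$. A patient *touches* chain $U$ if the patient is assigned to a probe at one of its nodes or to one of its challengers. Define
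$$E_U=\{\text{the control is selected, at most $k$ patients touch $U$, and $U$ is not served}\}.$$

**Lemma 4.** *Uniformly over policies and chains $U$, the average of $\mathbb Q_\omega(E_U)$ over the challengers $\omega$ of $U$ is at least $\mathbb P(E_U)-\eta-o(1)$.*

In words, a design that does not serve a chain also fails to notice when one of that chain's challengers is superior. By Lemma 1, a design with few stages and a moderate budget serves few chains. These two facts yield Theorem 1.

## 5. Additional Considerations for Clinical Trial Applications

### 5.1. Delay Between Treatment and Outcome

Suppose that recruitment cannot pause and that outcomes lag by $\tau$ patients. The decision whether to enroll patient $t+1$, and on which arm, may use only the outcomes of patients $1,\dots,t-\tau$. The final selection may use all outcomes.

**Corollary 2.** *Fix $\delta,\varepsilon\in(0,1)$. For all large $M$ there is a standard instance in which an undelayed trial with $\mathbb E[T]=\Theta(M)$ has $\mathrm{EVI}\ge(1-\delta)W$, while every policy with delay $\tau\ge M^\varepsilon$ has $\mathrm{EVI}\le\delta W$.*

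A delay that is a vanishing fraction of the trial's length can therefore remove almost all of its value. Any guarantee that short delays cost little relative to the undelayed optimum needs further assumptions on the instance.

### 5.2. The Price of a Fully Adaptive Trial

CGY allow fully adaptive trials to have higher costs per patient. Theorem 1(ii) is robust to this. Even if a design with $M^{1-\varepsilon}$ stages pays only $\delta$ per patient, its net gain is at most $\delta W$. The premium worth paying for full adaptivity can thus be $(1-2\delta)W$, and it can never exceed $W$.

## 6. Discussion and Conclusions

For standard instances, the worst-case number of stages needed to come within any fixed factor of the Bayes-optimal total cost is $M^{1+o(1)}$. The cause is an ordering constraint. Each screening task needs only a constant number of steps, but sharing patients among tasks links those steps into a long schedule.

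The hard priors are artificial, and the value of $M$ at which Theorem 1 takes effect is very large. The theorem rules out a general guarantee for group sequential designs. It does not show that a typical dose-finding trial needs many analyses.

Two questions remain open. The first is which covariance structures permit near-optimal designs with few stages. The second is the growth rate of the worst-case cost ratio for designs with $M^{1-\varepsilon}$ stages, which we have shown to be unbounded and $O(\log^2M)$ for standard instances.

## Appendix. Proofs of Mathematical Claims

We use two standard empirical-process bounds.

- If $F_R$ is the empirical distribution function of $R$ independent draws from $F$, then $\mathbb P(\sup|F_R-F|>u)\le2e^{-2Ru^2}$ (Massart 1990).
- Suppose a finite class of $[0,1]$-valued functions takes at most $\Pi$ distinct vectors of values on any sample of size $n'$. Then, for an independent and identically distributed sample, the expected maximum over the class of the sample mean minus the true mean is at most $2\sqrt{2\log\Pi/n'}$ (symmetrization and Massart's lemma; Mohri et al. 2018, Chapter 3).

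### A.1. Proof of Lemma 1

Let $K=\lfloor N^{1-\varepsilon}\rfloor$. For $\varphi:[N]\to[K]$ and a list $U$ of nodes, let $\ell_\varphi(U)$ be the greatest length of a sequence $v_1<v_2<\cdots$ of nodes in $U$ with $\varphi(v_1)<\varphi(v_2)<\cdots$. We construct a random list for which $\ell_\varphi$ is small on average for every $\varphi$, and then sample the chains from its law.

*Step 1: the random list.* Fix integers $q\ge2^{3/\varepsilon}$, $j$, and $R$. Let $Q=q^j$ and $N=q^{jb}$, with $b$ large. The *blocks of level* $h$ are the consecutive intervals of $q^h$ nodes that partition $[N]$. A block of level $h\ge1$ has $q$ children of level $h-1$. *Band* $i$ consists of the levels $(i-1)b+1,\dots,ib$.

For a block $X$ of level $ib$, define a random list $U(X)$ of length $m_i=(qR^2)^i$. If $i=0$, it is the single node of $X$. If $i\ge1$, concatenate $R$ independent repetitions of the following procedure.

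1. Choose $h$ uniformly in band $i$, and then a uniform block $Y\subseteq X$ of level $h$.
2. In each child $Y_1,\dots,Y_q$, choose $R$ independent uniform blocks $X'$ of level $(i-1)b$.
3. Take an independent copy of $U(X')$ for each chosen block.

Let $U=U([N])$ and $m=m_j$. By induction, each node occurs in $U$ an average of $m/N$ times. Given the blocks chosen in band 1, the entries are independent, and each is uniform on a child of size $q^{h-1}$. Two given entries therefore coincide with probability at most $\mathbb E q^{1-h}\le2/b$. So $U$ has a repeated node with probability at most $m^2/b$.

*Step 2: a recursive bound.* Fix $\varphi$. We define measures $u_X$ on $[K]$ of mass at most one. For a single node $v$, take the unit mass at $\varphi(v)$. For $Y$ with level in band $i$, let $\bar u_{Y_e}$ be the average of $u_{X'}$ over the blocks $X'\subseteq Y_e$ of level $(i-1)b$. Put
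$$u^Y(t)=\frac1q\max_{e\in[q]}\bar u_{Y_e}(t),\qquad u_X=\mathbb E\,u^Y,$$
where $Y\subseteq X$ is drawn as in Step 1.

For an interval $J\subseteq[K]$, possibly empty, let $\ell_{\varphi,J}$ count only sequences with values in $J$. Define
$$Z(X)=\max_J\big\{\ell_{\varphi,J}(U(X))/m_i-u_X(J)\big\}.$$
We claim that $\mathbb EZ(X)\le6i/\sqrt R$. This is clear for $i=0$.

Consider an increasing sequence with values in $J$. Within one repetition it visits $Y_1,\dots,Y_q$ in order, so its values there lie in disjoint subintervals $J_1,\dots,J_q$ of $J$. Its length within that repetition is at most
$$m_{i-1}\sum_{e=1}^q\ \sum_{X'\text{ chosen in }Y_e}\big(u_{X'}(J_e)+Z(X')\big).$$
Replace the average of the $R$ measures $u_{X'}$ in each child by its mean $\bar u_{Y_e}$. Then use $q^{-1}\sum_e\bar u_{Y_e}(J_e)\le u^Y(J)$. Finally, replace the average of the $R$ measures $u^Y$ by its mean $u_X$. This bounds $Z(X)$ by the average of the $Z(X')$ plus two errors.

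Each error is a term, or an average of terms, of the form $\max_J|R^{-1}\sum_{r}\nu_r(J)-\mathbb E\nu_1(J)|$. Here the $\nu_r$ are independent, identically distributed random measures of mass at most one (conditionally on $Y$ for the first error). Draw one point from each $\nu_r$, placing any missing mass at $K+1$. Jensen's inequality and the first bound above show that such a term has mean at most $2\sqrt{\pi/(2R)}<3/\sqrt R$. The claim follows.

*Step 3: the mass of $u_{[N]}$.* Fix $t\in[K]$. In each block $Y$, call one child that maximizes $\bar u_{Y_e}(t)$ *favored*. Let $p_i(v)$ be the fraction of levels in band $i$ at which $v$ lies in the favored child of its block. Unrolling the recursion gives
$$u_{[N]}(t)=\frac1N\sum_{v:\varphi(v)=t}\ \prod_{i=1}^jp_i(v).$$
Let $H=jb$. If $v$ is favored at no more than $(1-\varepsilon/3)H$ levels, the product is at most $(1-\varepsilon/3)^j$, by the inequality of arithmetic and geometric means.

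For a uniform node, the number of favored levels is binomial with parameters $H$ and $1/q$. The fraction of nodes favored at more than $(1-\varepsilon/3)H$ levels is therefore at most
$$2^Hq^{-(1-\varepsilon/3)H}\le N^{-1+2\varepsilon/3}.$$
Summing over the $K$ values of $t$ and using Step 2 gives
$$\frac{\mathbb E\,\ell_\varphi(U)}m\le(1-\varepsilon/3)^j+N^{-\varepsilon/3}+\frac{6j}{\sqrt R}. \tag{5}$$
Put $\gamma'=\lceil16\gamma/\eta\rceil$ and $\delta'=\eta/(8\gamma')$. Choose $j$, and then $R$, so that the right side of (5) is at most $\delta'/8$ for large $N$.

*Step 4: sampling the chains.* Draw $n'=CN$ independent copies of $U$, where $C$ is a large integer. The values of $\ell_\varphi$ on these lists are determined by the signs of at most $n'm^2$ affine functions $\varphi(v)-\varphi(v')-1/2$ of $\varphi\in\mathbb R^N$. The corresponding hyperplanes form at most $\sum_{i\le N}\binom{n'm^2}{i}\le(eCm^2)^N$ regions.

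By the second bound above, the maximum over $\varphi$ of the sample mean of $\ell_\varphi/m$ has expectation at most
$$\delta'/8+2\sqrt{2\log(eCm^2)/C}.$$
Choose $C\ge16$ so that this is at most $\delta'/4$. With probability at least $3/4$,
$$\sum_{\text{lists }U}\ell_\varphi(U)\le\delta'n'm\qquad\text{for every }\varphi. \tag{6}$$

Delete each list that has a repeated node, or a node lying in more than $2Cm$ lists. Given one list, the number of other lists containing a specified node is binomial with mean at most $Cm$. By Chebyshev's inequality, the list is deleted with probability at most $m^2/b+1/C$, which is at most $1/8$ for large $b$. With probability at least $3/4$, at least half of the lists remain.

Fix a realization with both properties, and sort the remaining lists. This gives $n\ge n'/2\ge N$ chains, with each node in fewer than $B=2Cm+1$ of them.

*Step 5: several marks per node.* Call a node *heavy* if it has more than $\gamma'$ marks. There are at most $\gamma N/\gamma'$ heavy nodes, and they occupy at most $2\gamma n'm/\gamma'$ positions in chains. For $s\in[\gamma']$, let $\varphi_s(v)$ be the $s$th smallest mark of $v$, or 1 if there is none. A served chain satisfies
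$$\frac m2\le m-1\le\sum_{s=1}^{\gamma'}\ell_{\varphi_s}(U)+\#\{\text{heavy nodes of }U\}.$$
By (6), the number of served chains is at most $2n'(\gamma'\delta'+2\gamma/\gamma')\le\eta n$. ∎

### A.2. Proof of Lemma 2

Different chains are independent, and each has the same constant number of latent variables and scores. By (3), $\operatorname{Cov}(g_U,\xi_\omega)=f^a/z$, and distinct scores have covariance $O(z^{-4/3})$. The joint covariance matrix tends to the identity, which proves (i).

Under $\mathbb Q_\omega$, the variable $z\theta_\omega$ has density proportional to $ue^{-u-u^2/(2z^2)}$ on $u>0$. It therefore converges to a gamma variable. Given $\theta_\omega=u\in[0,1]$, the vector $g_U$ has mean $(1+u/z)f^a=f^a+o(1)$, and the other scores have means $O(z^{-1/3})$. Their conditional covariance matrix tends to the identity. This proves (ii).

Each challenger in another chain is positive with probability at most $e^{-z^2/2}=N^{-2}$. A union bound and (ii) give the first claim in (iii).

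Write $\phi$ for the standard normal density. Since $\mathbb E\theta_\omega^+\sim\phi(z)/z^2$ and there are $\Theta(N)$ challengers, we have $P=\Theta(N^2\log N)$ and $\sum_\omega w=(1+o(1))W_0$. Probe means have expectation $-2z$ and variance at most one, so
$$P\sum_{\text{probes}}\mathbb E\theta^+=o(1). \tag{7}$$
Hence $W\le\sum_\omega w+o(1)$. Conversely, (4) gives $W\ge w\sum_\omega\mathbb Q_\omega(\text{no other challenger is positive})$, which completes (iii). ∎

### A.3. Proof of Lemma 3

The policy visits nodes $1,\dots,N$ in order. At node $v$ it assigns $d$ patients, one for each index $i$. It records the vector $y(v)$ of signs of their *centered outcomes*, meaning the outcomes plus $2z$. If $v$ is the $r$th node of $U=(v_1,\dots,v_m)$, the policy uses the address $x_U=(y(v_1),\dots,y(v_{r-1}))$.

It *flags* a chain if the first centered outcome at the chain's last node exceeds $z^{1/3}/(2\sqrt B)$. After node $N$, it assigns $\lceil z^4\rceil$ patients to each challenger of each flagged chain, and *accepts* those with positive sample means. It selects an accepted challenger if there is one, and otherwise the control.

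No latent variable is read twice during the pass through the nodes. Under $\mathbb P$, each centered outcome is therefore normal given the past, with mean zero and variance at most 2. A chain is flagged with probability at most $\exp(-z^{2/3}/(16B))=o(z^{-4})$. Hence $\mathbb E[T]=Nd+o(N)=(\eta+o(1))W_0$.

By (4) and (7),
$$\mathrm{OC}\le w\sum_\omega\mathbb Q_\omega(\mathcal D\ne\omega)+P\sum_\omega\mathbb E[\theta_\omega^-\mathbf 1\{\omega\text{ accepted}\}]+o(1). \tag{8}$$
Each expectation in the second sum is at most
$$\phi(z)\int_0^\infty u\,e^{zu-z^4u^2/2}\,du=O(\phi(z)z^{-4})=o(\mathbb E\theta_\omega^+).$$
That term is therefore $o(W_0)$.

For the first sum, Lemma 2(ii) lets us take $g_U\sim\mathcal N(f^a,\mathbf I)$, at a cost of $o(1)$ in probability. Suppose the address $x$ used at $v_r$ is live, with $r<m$. Given the past, the centered outcomes are independent normals with means $\alpha a_{x,i}/\sqrt B$ and variances at most 2. The products $y_i(v_r)a_{x,i}$ are then independent signs, each with mean at least $\alpha/(3\sqrt B)=2\vartheta/d$. By Hoeffding's inequality, the next address is live with probability at least $1-e^{-\beta}$.

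If the last address is live, $U$ is flagged with probability $1-o(1)$. Generate in advance the sample mean that each challenger would have if its chain were flagged. Its error has standard deviation at most $z^{-2}$. By Lemma 2(ii) and a union bound over the other chains, with probability $1-o(1)$ only $\omega$ has a positive sample mean. Thus $\mathbb Q_\omega(\mathcal D\ne\omega)\le me^{-\beta}+o(1)$. Substituting in (8) and using (1) completes the proof. ∎

### A.4. Proof of Lemma 4

Fix $U$, and regard the variables of all other chains as private randomness of the policy. A probe patient at a node of $U$ then returns $B^{-1/2}g_{U,x,i}$ plus standard normal noise. Abort the trial before any stage that would bring the number of patients touching $U$ above $k$. This leaves $E_U$ unchanged. Below, the *run* means this truncated trial.

For $r=0,\dots,m$, define an auxiliary law $\mathbb H_r$. The key $a$ is uniform. The scores and the coordinates of a vector $g^\circ$ are independent standard normals. The vector $g_U$ equals $g^\circ+f^a$ in layers $1,\dots,r$ and equals $g^\circ$ in later layers.

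*Step 1: removing the superior challenger.* Whether $E_U$ occurs with $\omega$ never sampled does not depend on $\xi_\omega$, given the other variables. We may therefore apply Lemma 2(ii) to this event. Under $\mathbb H_m$, take $\rho$ uniform and independent of the run. Then the challenger $(U,a,\rho)$ is sampled with probability at most $k/k^2$. Consequently,
$$\operatorname{avg}_\omega\mathbb Q_\omega(E_U)\ge\mathbb H_m(E_U)-1/k-o(1). \tag{9}$$
Also, $\mathbb H_0(E_U)=\mathbb P(E_U)+o(1)$ by Lemma 2(i).

*Step 2: weak signals are undetectable.* Let $1\le r<m$, and condition on the key in layers before $r$. This determines which addresses in layer $r$ are live. Under both $\mathbb H_r$ and $\mathbb H_{r-1}$, the latent variables are now independent. Their laws differ only at live addresses in layer $r$, where they are $\frac12\mathcal N(\alpha,1)+\frac12\mathcal N(-\alpha,1)$ and $\mathcal N(0,1)$, respectively.

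The chi-squared divergence between these two laws is $\cosh(\alpha^2)-1\le\alpha^4$, and it bounds their relative entropy. The run reads at most $k$ latent variables. Even if it saw them without noise, the chain rule would bound the relative entropy of the runs by $k\alpha^4$. By Pinsker's inequality, their total variation distance is at most $\alpha^2\sqrt k$.

Summing over layers, for each $r=0,\dots,m-1$ the joint law of the run and the key in layers up to $r$ satisfies
$$\|\mathbb H_{m-1}-\mathbb H_r\|_{\mathrm{TV}}\le m\alpha^2\sqrt k. \tag{10}$$

*Step 3: addresses cannot be guessed.* For $1\le r<m$, let $G_r$ be the following event. In some stage, a patient reads an address beginning with $(x,y)$, where $x$ is in layer $r$ and $\langle y,a_x\rangle\ge\vartheta$, although fewer than $d_0$ patients read $x$ in earlier stages. We claim that
$$\mathbb H_r(G_r)\le k^2e^{-\beta/4}. \tag{11}$$

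Condition on $g^\circ$ and on the key in layers before $r$. Number the addresses in layer $r$ in the order in which they first occur as a prefix of, or equal to, an address that is read. At most $k$ occur. Under $\mathbb H_r$, the vector $a_x$ affects only readings of $x$. We may therefore draw independent uniform vectors $a^{(1)},\dots,a^{(k)}$ in advance, and attach $a^{(p)}$ to the $p$th address.

Fix $p,l\in[k]$. Consider the event that $G_r$ is witnessed by the $p$th address and the $l$th patient touching $U$. Its probability is unchanged if we remove the signal from all but the first $d_0$ readings of that address, because a witnessing assignment is made before any later reading is observed.

If we also remove the signal from those first readings, the run is independent of $a^{(p)}$. The event then has probability at most $e^{-\vartheta^2/(2d)}=e^{-\beta}$.

These two experiments differ by shifts of size at most $\alpha/\sqrt B$ in at most $d_0$ observations of unit variance. Their likelihood ratio has second moment at most $e^{d_0\alpha^2/B}=e^{\beta/2}$. By the Cauchy–Schwarz inequality, the original event has probability at most $e^{-\beta/4}$. A union bound over $p$ and $l$ proves (11).

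*Step 4: an unserved chain hides its strong signal.* Let $F$ be the event that a live address in layer $m$ is read. Suppose that $F$ occurs and no $G_r$ does. Let $x_r$ be the prefix of that address in layer $r$. Let $t_r$ be the first stage in which $x_r$, or an extension of it, is read.

Since $G_r$ fails, at least $d_0$ patients read $x_r$ in the stages $t_r\le t<t_{r+1}$. Node $v_r$ therefore has a mark in that interval. These intervals are disjoint and increasing, so $U$ is served. Hence $E_U\cap F\subseteq\bigcup_{r<m}G_r$.

The laws $\mathbb H_m$ and $\mathbb H_{m-1}$ give the same run unless $F$ occurs. By (10) and (11),
$$\mathbb H_m(E_U)\ge\mathbb H_{m-1}(E_U)-\sum_{r<m}\mathbb H_{m-1}(G_r)\ge\mathbb H_0(E_U)-(m+m^2)\alpha^2\sqrt k-mk^2e^{-\beta/4}.$$
Combining this with (9) and (1) proves the lemma. ∎

### A.5. Proof of Theorem 1

Given a large $M$, take the largest admissible $N$ for which the construction has at most $M$ arms. Then $M=\Theta(N)$. Add arms with constant mean $-2z$ to bring the total to $M$. For large $M$ we have $P\le M^3$.

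Lemmas 2 and 3 give a fully sequential policy with $\mathrm{TC}\le(2\eta+o(1))W$. This proves (i) with room to spare.

For (ii), take a policy with $\mathbb E[S]\le M^{1-\varepsilon}$ and $\mathbb E[T]\le W/\delta\le Nd/\eta^2$. We may assume that $\mathrm{OC}\le W$. With probability $1-o(1)$, every arm other than the control has mean below $-1$. Since $W/P\to0$, the policy selects the control with probability $1-o(1)$. By Markov's inequality, with probability at least $1-\eta-o(1)$ it selects the control and also has
$$S\le N^{1-\varepsilon/2},\qquad T\le Nd/\eta^3.$$

On this event there are at most $T/d_0\le\gamma N$ marks, so at most $\eta n$ chains are served. Each patient touches at most $B$ chains, so at most $BT/k\le\eta n$ chains are touched more than $k$ times. Therefore
$$\frac1n\sum_U\mathbb P(E_U)\ge1-3\eta-o(1).$$

When the control is selected and $\omega$ is the only positive challenger, the opportunity cost is at least $P\theta_\omega$. By (4) and Lemmas 2(iii) and 4,
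$$\mathrm{OC}\ge w\sum_U\ \sum_{\omega\text{ of }U}\big(\mathbb Q_\omega(E_U)-o(1)\big)\ge(1-4\eta-o(1))W.$$
Since $\eta=\delta/5$, this proves (ii), again with room to spare.

Finally, add an independent $\mathcal N(0,\varsigma^2)$ term to the mean of each arm that is not a challenger. This makes $\boldsymbol\Sigma^0$ positive definite. For small $\varsigma$ all variances remain at most one, because each node lies in fewer than $B$ chains.

Any policy for the perturbed instance can be simulated in the original instance by drawing the added terms privately. The simulation preserves $S$ and $T$ and changes OC by at most $2PM\varsigma$. The value $W$ is continuous in $\varsigma$, and so is the cost of the bounded policy of Lemma 3. Both conclusions therefore hold for sufficiently small $\varsigma>0$. ∎

### A.6. Proofs of Proposition 1 and Corollary 2

For Proposition 1, simulate an optimal sequential policy from a stock of outcomes for each arm. When the policy requests an outcome from an arm whose $s$ outcomes have all been used, run a stage with $\lfloor\delta s\rfloor+1$ patients on that arm.

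If the simulated policy requests $n_i\ge1$ outcomes from arm $i$, we enroll at most $(1+\delta)n_i$ patients on it, in at most $2+\log n_i/\log(1+\delta)$ stages. The opportunity cost is unchanged. The stage bound follows from Jensen's inequality and $\mathbb E n_i\le\mathrm{TC}^*/c_{\min}$. ∎

For Corollary 2, apply Theorem 1 with $\varepsilon/2$. Under delay $\tau$, the assignments in each consecutive group of $\tau$ patients depend only on outcomes from earlier groups. A delayed policy is thus a staged policy with $S\le1+T/\tau$. If its EVI is positive, then $\mathbb E[T]\le W=O(M)$, and so $\mathbb E[S]\le M^{1-\varepsilon/2}$ for large $M$. ∎

### A.7. Proof of Proposition 2

Each stage below is a greedy Bayesian linear design (Chaloner 1984), analyzed in the manner of greedy covering (Wolsey 1982). The resampling in Step 2 is modeled on O'Donnell et al. (2005), and the Gaussian rotation on arguments in Chatterjee (2014). Notation in this subsection is local.

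*Step 1: a quantity that each batch reduces predictably.* Rescale so that $P=1$ and $I_i=0$. At a posterior $\mathcal N(\mu,\Sigma)$, define
$$\xi=\theta-\mu,\qquad A=\arg\max_i\theta_i,\qquad F=\mathbb E\theta_A,\qquad \Phi=\mathbb E\xi_A.$$
Stopping at once costs $F-\max_i\mu_i\le\Phi$, and $\Phi\le M\sigma$.

Let $H\succeq0$ be the Hessian of the convex function $\mu\mapsto F$. For a centered vector $\zeta$ jointly normal with $\xi$, Gaussian integration by parts gives
$$\mathbb E\zeta_A=\operatorname{tr}(\operatorname{Cov}(\zeta,\xi)H). \tag{12}$$
For a batch $n\in\mathbb R_+^M$, put
$$\Sigma(n)=\big(\Sigma^{-1}+\operatorname{diag}(n_i/\lambda_i)\big)^{-1},\qquad G(n)=\operatorname{tr}\big(H(\Sigma-\Sigma(n))\big).$$
By (12), running an integer batch $n$ reduces $\Phi$ by $G(n)$ in expectation.

The function $G$ is concave and nondecreasing, and
$$G(n+e_i)-G(n)=\frac{(\Sigma(n)H\Sigma(n))_{i,i}}{\lambda_i+\Sigma(n)_{i,i}}\ge\frac{\partial_iG(n)}{1+\kappa}.$$
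Let $\rho(n)=\max_i\{G(n+e_i)-G(n)\}/c_i$. For every $n'\ge0$,
$$G(n')\le G(n+n')\le G(n)+(1+\kappa)\rho(n)\,c\cdot n'. \tag{13}$$

*Step 2: comparison with any policy.* Start a policy of finite cost from this posterior. Let $n^T$ be its final sample counts and $(\mu^T,\Sigma^T)$ its final posterior. Put $\bar G=\mathbb EG(n^T)$. We claim that
$$\Phi\le13L(\mathrm{OC}+\bar G)+c_{\min}. \tag{14}$$

Given the history, draw an independent $\zeta\sim\mathcal N(0,\Sigma-\Sigma^T)$, and put $\theta'=\mu+(\theta-\mu^T)+\zeta$. Then $\theta'\sim\mathcal N(\mu,\Sigma)$, independently of the history and of $\mathcal D$. Let $A'=\arg\max_i\theta'_i$. Applying (12) conditionally on the history gives
$$\mathbb E\xi_{A'}=\Phi-\bar G,\qquad \mathbb E\theta_{A'}=F-\bar G.$$

Write $d(i,j)$ for the standard deviation of $\theta_i-\theta_j$, and put $a=\sqrt{2L}$. Let $i$ be any random arm, and let $j$ be a random arm independent of $(\xi,i)$. Summing normal tail expectations over the $M$ possible values of $i$ gives
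$$\mathbb E\xi_i=\mathbb E(\xi_i-\xi_j)\le a\,\mathbb Ed(i,j)+e_0,\qquad e_0=M\sigma\phi(a)\le0.4\,c_{\min}.$$
Apply this to $\theta'$ with $(i,j)=(A',\mathcal D)$. Apply it also to $\theta$, with $i=\mathcal D$ and $j$ an independent copy of $A'$. It follows that both $\Phi$ and $\mathbb E\xi_{\mathcal D}$ are at most
$$u=a\,\mathbb Ed(\mathcal D,A')+e_0.$$

Let $\xi''$ be a fresh copy of $\xi$, and let $t\in[0,\pi/2]$. The vector $\mu+\xi\cos t+\xi''\sin t$ has expected maximum $F$. Bound that maximum below using coordinates $\mathcal D$ and $A'$ and the identity $\max\{x,y\}=(x+y+|x-y|)/2$. This gives
$$\mathrm{OC}+\bar G\ge b\,(u-e_0)\sin t-2u(1-\cos t),\qquad b=(\pi L)^{-1/2}.$$
With $\sin t=b/2$, the right side is at least $b^2(0.244u-0.5e_0)$. Since $\Phi\le u$, this proves (14).

*Step 3: the design.* At each analysis, start from $n=0$. While $G(n)<\Phi/(26L)$, add a patient on an arm that attains $\rho(n)$. If $\rho(n)<1$ when a patient is to be added, discard the batch and stop the trial. Otherwise run the completed batch. Stop in any case after $\lceil26L^2\rceil$ stages, and select the arm with the largest posterior mean.

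Let $R$ be the optimal total cost from the current posterior, and put $Y=26(1+\kappa)LR+2c_{\min}$. Free data can be ignored, so $Y$ does not increase in expectation over a stage. By (13) and (14), whenever $G(n)<\Phi/(26L)$ we have
$$\Phi\le\max\{1,\rho(n)\}\,Y.$$
Thus $\Phi\le Y$ when a batch is discarded. Every batch that is run has $G(n)\ge(c\cdot n)\max\{1,\Phi/Y\}$.

Define
$$\Psi(Y,\Phi)=\begin{cases}\Phi&\text{if }\Phi\le Y,\\ Y\{1+\log(\Phi/Y)\}&\text{otherwise.}\end{cases}$$
This function is jointly concave and nondecreasing, with $\partial_\Phi\Psi=\min\{1,Y/\Phi\}$. By Jensen's inequality, each stage reduces $\Psi$ in expectation by at least the cost of that stage. When a batch is discarded, $\Psi=\Phi$ bounds the opportunity cost.

Each stage also multiplies the expectation of $\Phi$ by at most $1-1/(26L)$. Reaching the stage limit therefore contributes at most $e^{-L}M\sigma\le c_{\min}$ to the opportunity cost. With $Y_0$ and $\Phi_0$ the initial values,
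$$\mathrm{TC}\le\Psi(Y_0,\Phi_0)+c_{\min}.$$
Finally, $Y_0\le28(1+\kappa)L\max\{\mathrm{TC}^*,c_{\min}\}$ and $\Phi_0\le e^Lc_{\min}$. Hence $\Psi(Y_0,\Phi_0)\le28(1+\kappa)L^2\max\{\mathrm{TC}^*,c_{\min}\}$, which gives the result. ∎
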